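# Never-Ending Exploration in a Discrete-Time Exponential Bandit with Interim News

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Zou (2024) show that an agent who divides each period between a safe arm and an exponential risky arm has a unique optimal plan, and that exploration, once begun, never stops before a breakthrough. Their agent learns from failure alone. This paper adds interim news that carries no payoff: Poisson reports of arbitrary informativeness, arriving at finite rates, and a Brownian signal. When all news consists of favorable reports, uniqueness, monotonicity and no stopping hold whenever the excess report rate of a good arm is at most an explicit constant. No larger constant works. Unfavorable reports make quitting possible, although without a Brownian signal and at low report rates the agent never quits after a silent period. With a Brownian signal, however weak, exploration ends almost surely and its duration has an exponential tail.

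**Keywords:** two-armed bandit; discrete time; divisible allocation; inconclusive news; smooth pasting.

## 1 Introduction

This paper studies when it is optimal never to abandon a risky project. In each period an agent divides one unit of time between a safe arm and a risky arm of unknown type. Only a good arm can produce a breakthrough. For exponentially distributed breakthroughs, Hu and Zou (2024) prove that the optimal plan is unique and describe it by a recursion. Under their plan the allocation tends to zero without ever reaching it.

In that model nothing is observed between the start of the project and its success. Most research does produce partial results, such as a promising assay or a proof of a special case. With such evidence the belief can rise as well as fall, and a plan is no longer a single sequence of numbers. Exploration also buys information, whose value need not be concave in the time spent. I keep the payoffs of Hu and Zou, add interim news, and obtain three results.

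The main result concerns good news. Suppose that all news consists of Poisson reports, and that every kind of report is at least as frequent on a good arm as on a bad one. Let $\Delta$ be the difference between the total report rates. If
$$\Delta\le \frac{\lambda}{\eta-1},$$
then the optimal allocation is unique, continuous and nondecreasing in the belief, and exploration never stops once begun. Here $\lambda$ is the breakthrough rate, and $\eta-1$ is the net marginal return to the first instant of work on an arm known to be good. The condition restricts neither the total report rate nor the strength of individual reports. The case $\Delta=0$ recovers the uniqueness theorem, the recursion and the no-stopping theorem of Hu and Zou. The constant is sharp: for every larger $\Delta$, some good-news technology makes the agent abandon a bad arm after finitely many periods.

The second result allows unfavorable reports. The agent then quits with positive probability. If there is no Brownian signal and the report rates are low, however, he never quits after a period without reports. He still explores forever with positive probability.

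The third result concerns a Brownian signal, combined with any Poisson reports. However weak the signal is, exploration ends almost surely. Allocations still vanish at the cutoff belief, at a quadratic rate. Yet on a bad arm the probability of quitting after one more period is, in the limit at the cutoff, at least $\Phi(-1/\sqrt{1-\delta})$. Here $\Phi$ is the standard normal distribution function and $\delta$ is the discount factor.

### Related Literature

The closest work is Hu and Zou (2024), from which the payoffs and the question are taken. Hu and Zou (2025) extend that analysis to teams. Benkert and Letina (2025) obtain never-ending search among projects with heterogeneous costs. In these papers the agent learns from the absence of success.

The news processes used here are familiar in continuous time. Bolton and Harris (1999) study Brownian news, Keller et al. (2005) conclusive Poisson news, and Keller and Rady (2010) inconclusive Poisson news. Cohen and Solan (2013) unify these models, and my definition of good news is their ordering of jump measures. In all of them, a single agent optimally uses an all-or-nothing cutoff rule. Moscarini and Smith (2001) obtain interior intensities in continuous time from convex costs. Choosing the size of each batch of observations is also a classical statistical problem (Schmitz, 1993). To my knowledge, the effect of interim news on the no-stopping theorem has not been determined.

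Several tools below are standard. They are the likelihood-ratio change of measure, smooth fit (see Peskir and Shiryaev, 2000), single-crossing arguments (Milgrom and Shannon, 1994), and the Harnack comparison of heat kernels at different times. The main new step identifies a shape property of the expected cost of exploring a bad arm that the Bellman operator preserves on the exploration region.

## 2 The Model

In period $t\in\mathbb N$ the agent gives a fraction $a_t\in[0,1]$ of his time to the risky arm and earns $1-a_t$ from the safe arm. The discount factor is $\delta\in(0,1)$, so the safe arm alone is worth $L=1/(1-\delta)$. A breakthrough ends the problem and yields the value $G=\gamma L$ from the next period. Put $K=G-L$. If the breakthrough occurs in period $\tau\le\infty$, the payoff in excess of $L$ is
$$\delta^\tau K-\sum_{t\le\tau}\delta^{t-1}a_t .$$

The arm is good with prior probability $\pi_0$. Three processes run on the clock of cumulative exploration time. They are independent given the type of the arm.

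1. *Breakthroughs* arrive at rate $\lambda>0$ on a good arm and never on a bad arm.
2. *Reports* form a marked Poisson process on an arbitrary measurable space. Its intensity measure is $\nu_1$ on a good arm and $\nu_0$ on a bad arm, with finite total masses $\Lambda_1$ and $\Lambda_0$.
3. A *Brownian signal* has unit variance rate. Its drift is $\sigma\ge0$ on a good arm and zero on a bad arm.

The agent chooses $a_t$ from past observations. At the end of the period he sees what the next $a_t$ units of the clock have produced. Only a breakthrough earns $G$. The model of Hu and Zou is the case $\sigma=0$, $\nu_1=\nu_0$. As they do, I assume $\delta\lambda K>1$ and write $\pi_{\min}=1/(\delta\lambda K)$.

Let $\xi$ be the density of the absolutely continuous part of $\nu_1$ with respect to $\nu_0$. Let $\nu$ be the image of $\nu_0$ under $\xi$, a measure on $[0,\infty)$. A report from the singular part is *revealing*: it proves that the arm is good, although the breakthrough remains to be achieved. Define
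$$\mu=\lambda+\Lambda_1-\Lambda_0,\qquad \hat\lambda=\lambda+\Lambda_1-\int\xi\,\nu(d\xi)\ \ge\lambda .$$
Suppose that $a$ units of exploration bring neither a breakthrough nor a revealing report. By Bayes' rule, the odds $z=\pi/(1-\pi)$ are multiplied by
$$Z_a=e^{-\mu a}M_a\prod_i\xi_i,\qquad M_a=e^{\sigma B_a-\sigma^2a/2}. \tag{1}$$
Here $B$ is the Brownian signal and the product runs over the reports received. The symbols $E$ and $P_0$ refer to a bad arm. Thus $EZ_a=e^{-\hat\lambda a}$, and the supermartingale $Z_a$ tends to zero $P_0$-almost surely as $a\to\infty$.

The technology has *good news* if $\sigma=0$ and $\nu_1\ge\nu_0$. In that case $\xi\ge1$, and I write $\Delta=\Lambda_1-\Lambda_0=\mu-\lambda$. Finally, $N$ denotes the number of periods $t\le\tau$ with $a_t>0$.

## 3 The Odds Approach

Consider first an arm known to be good. The problem is stationary, and its value in excess of $L$ is
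$$D=\max_{a\in[0,1]}\frac{\delta K(1-e^{-\lambda a})-a}{1-\delta e^{-\lambda a}}>0 .$$
Define
$$\eta=\delta\lambda(K-D),\qquad r(a)=\frac{\eta}{\lambda}(1-e^{-\lambda a})-a-(1-\delta)D. \tag{2}$$
The definition of $D$ says that $\max_{[0,1]}r=0$. Since $r(0)<0$, the derivative $r'(a)=\eta e^{-\lambda a}-1$ is positive somewhere. Hence $\eta>1$, and $r$ has a unique maximizer $\bar a>0$. This is the optimal allocation at belief one.

For beliefs below one, let $V^*$ be the value and set $W(z)=(1+z)\left(V^*(\pi)-L\right)$. Let
$$f(a)=\delta K(1-e^{-\lambda a})+\delta D(e^{-\lambda a}-e^{-\hat\lambda a})-a=r(a)+D(1-\delta e^{-\hat\lambda a}). \tag{3}$$
The function $f$ is concave, with $f(0)=0$ and $f'(0)=\delta\lambda K-1+\delta D(\hat\lambda-\lambda)>0$.

**Lemma 1** *The function $W$ is the unique continuous solution of at most linear growth to*
$$W(z)=\max_{a\in[0,1]}\psi(z,a),\qquad \psi(z,a)=zf(a)-a+\delta EW(zZ_a). \tag{4}$$
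*A plan is optimal if and only if it almost surely chooses maximizers in (4), and $\bar a$ at belief one. Moreover, $W$ is convex, nondecreasing and $D$-Lipschitz, and*
$$\max\{0,\;Dz-1/(1-\delta)\}\le W(z)\le Dz. \tag{5}$$

**Proof.** A breakthrough has probability $\pi(1-e^{-\lambda a})$. A revealing report without a breakthrough has probability $\pi(e^{-\lambda a}-e^{-\hat\lambda a})$. The remaining observations have density $(1+zZ_a)/(1+z)$ with respect to $P_0$. Multiplying the Bellman equation for $V^*-L$ by $1+z$ gives (4).

The operator $T$ defined by the right side of (4) is monotone. It is a $\delta$-contraction in the norm $\sup_z|\varphi(z)|/(1+z)$. The first two claims follow from discounted dynamic programming.

If a plan has excess payoffs $J_1$ and $J_0$ on the two types, it contributes the affine function $zJ_1+J_0$, and $W$ is the supremum of these functions. We have $J_1\le D$ and $-1/(1-\delta)\le J_0\le0$. The constant plans $0$ and $\bar a$ give the lower bound in (5). Convexity and (5) give the remaining claims. ■

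Throughout, $W'$ is the right derivative, and
$$b(z)=\int[W(z\xi)-W(z)]\,\nu(d\xi)-\mu zW'(z). \tag{6}$$

### 3.1 Basic properties of optimal plans

**Proposition 1** *For every news technology there is a cutoff $z_*=\pi_*/(1-\pi_*)\in(0,\infty)$ such that $W(z)=0$ exactly when $z\le z_*$. Below $z_*$ the only optimal allocation is zero. Above $z_*$ every optimal allocation is positive. Furthermore,*
$$\kappa_*:=1-f'(0)z_*-\delta\int W(z_*\xi)\,\nu(d\xi)\ \ge0. \tag{7}$$
*In particular $\pi_*\le\pi_{\min}$, strictly so if $\Lambda_1>\Lambda_0$.*

**Proof.** By Lemma 1, the zero set of $W$ is a bounded interval $[0,z_*]$. To show $z_*>0$, take $\varphi$ with $\varphi(0)=0$ whose derivative is zero on $[0,\varepsilon]$, rises linearly to $D$ on $[\varepsilon,2\varepsilon]$, and then stays at $D$. Thus $D(z-2\varepsilon)\le\varphi(z)\le Dz$ and $z^2\varphi''\le2Dz$. Itô's formula gives
$$E\varphi(zZ_a)\le\varphi(z)+Cza,\qquad C=D(\sigma^2+|\mu|+\Lambda_1).$$
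Hence $T\varphi\le\varphi$ for $z\le z_1:=1/(C+f'(0))$. For $z\ge z_1$, equation (3) gives
$$T\varphi(z)\le Dz+\max_a\{z_1r(a)-a\}.$$
This maximum is negative and independent of $\varepsilon$. For small $\varepsilon$, therefore, $T\varphi\le\varphi$ everywhere. It follows that $W\le\varphi$ and $z_*\ge\varepsilon$.

Above $z_*$, the choice $a=0$ yields $\delta W<W$. For $a>0$, the convex function $\psi(\cdot,a)$ equals $-a$ at zero and is nonpositive at $z_*$. It is therefore negative on $[0,z_*)$.

Keep only the event of exactly one report, and apply Jensen's inequality to $M_a$. This gives
$$0\ge\psi(z_*,a)\ge z_*f(a)-a+\delta ae^{-\Lambda_0a}\int W(z_*e^{-\mu a}\xi)\,\nu(d\xi).$$
Dividing by $a$ and letting $a\downarrow0$ proves (7). Thus $(\delta\lambda K-1)z_*\le1$, which says $\pi_*\le\pi_{\min}$. If $\Lambda_1>\Lambda_0$, then $\hat\lambda>\lambda$ or $\nu((1,\infty))>0$, and the inequality is strict. ■

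Whether exploration ends thus depends on whether the agent lets his belief fall to the cutoff.

### 3.2 Optimal allocation plan under good news

Define
$$\bar\Delta=\frac{\lambda}{\eta-1}. \tag{8}$$
This number depends only on $(\delta,\lambda,\gamma)$. If $\bar a<1$, then $r'(\bar a)=0$ and $\bar\Delta=\lambda/(e^{\lambda\bar a}-1)$. The next proposition is the main result.

**Proposition 2** *Suppose that the technology has good news and $\Delta\le\bar\Delta$.*

*(i) At each $z$, problem (4) has a unique maximizer $\alpha(z)$, so the optimal plan is unique. The function $\alpha$ is continuous, nondecreasing, and positive exactly when $z>z_*$. The odds after a silent period, $ze^{-\mu\alpha(z)}$, are strictly increasing in $z$.*

*(ii) The function $W$ is continuously differentiable. For $z>z_*$ and $0\le a\le\min\{1,\mu^{-1}\ln(z/z_*)\}$, the marginal payoff*
$$\psi_a(z,a)=zf'(a)-1+\delta Eb(zZ_a)$$
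*is positive if $a<\alpha(z)$ and negative if $a>\alpha(z)$.*

*(iii) Let $\pi_0\in(\pi_*,1)$. After every history without a breakthrough, the allocation is positive. Almost surely on the event that no breakthrough occurs, $a_t\to0$ and $\pi_t\to\pi_*$. Moreover,*
$$\Pr(\text{Breakthrough})=\frac{\pi_0-\pi_*}{1-\pi_*}. \tag{9}$$

**Proof.** See Appendix. ■

The condition allows substantial news. Take $\delta=0.9$ and $\gamma=2$, as in Figure 2 of Hu and Zou. Then $\bar\Delta\approx0.64$ for $\lambda=1.5$, and $\bar\Delta\approx0.51$ for $\lambda=0.5$. In the second case, reports may double the rate at which silence lowers the log odds. By Proposition 1, any $\Delta\in(0,\bar\Delta]$ makes (9) strictly larger than the breakthrough probability without news.

To recover the earlier characterization, let $\Delta=0$. At an interior allocation, the envelope theorem and the first-order condition give
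$$\lambda zW'(z)=(\delta\lambda K-1)z-1-\lambda z\alpha(z).$$
Letting $z\downarrow z_*$ shows that $\pi_*=\pi_{\min}$. Since beliefs decrease and $\alpha$ is monotone, finitely many full allocations are followed by interior ones. Substituting the last display into the first-order condition $z_{t-1}f'(a_t)-1=\delta\lambda z_tW'(z_t)$ yields
$$e^{\lambda a_t}=1+\delta\lambda(\gamma-1+a_{t+1})-\frac{1-\delta}{\pi_t}.$$
This is the recursion in Proposition 4 of Hu and Zou.

The bound in Proposition 2 cannot be raised, for any $(\delta,\lambda,\gamma)$.

**Proposition 3** *Let $\Delta>\bar\Delta$, and consider the good-news technology with $\nu_0=0$ and $\Lambda_1=\Delta$. For every $\pi_0<1$, every optimal plan explores a bad arm in only finitely many periods.*

**Proof.** Here $\hat\lambda=\mu$ and $Z_a=e^{-\mu a}$. By (3),
$$e^{\mu a}f'(a)=\eta e^{\Delta a}-e^{\mu a}+\delta\mu D .$$
The derivative of this expression at zero is $\eta\Delta-\mu>0$. Hence, for small $a,a'>0$,
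$$f(a+a')-f(a)=\int_0^{a'}f'(a+x)\,dx>e^{-\mu a}f(a'). \tag{10}$$

Suppose that the plan explores a bad arm infinitely often. Each exploration lowers the odds, so Proposition 1 implies $z_t>z_*$ and $a_t>0$ for all $t$. It follows that $\sum_ta_t<\infty$. Take $t$ large, and consider performing the allocations $a_t$ and $a_{t+1}$ together in period $t$. By (10),
$$\begin{aligned}W(z_{t-1})&\ge z_{t-1}f(a_t+a_{t+1})-a_t-a_{t+1}+\delta W(z_{t+1})\\&>z_{t-1}f(a_t)-a_t+W(z_t)\ \ge\ W(z_{t-1}),\end{aligned}$$
a contradiction. ■

This proof explains the constant. Moving a unit of tomorrow's work into today wastes it if a breakthrough has already occurred, which happens at rate $\lambda$. The same unit earns $\eta-1$ if a revealing report has already arrived, which happens at rate $\Delta$. Near the cutoff, splitting the work can pay only if $\Delta(\eta-1)\le\lambda$. Proposition 2 shows that revealing reports are the worst case among all good-news technologies.

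### 3.3 Good news vs. bad and Brownian news

**Proposition 4** *Let $\pi_0\in(\pi_*,1)$, and consider any optimal plan.*

*(i) If the technology does not have good news, then $P_0(N=1)>0$.*

*(ii) Suppose that $\sigma=0$, $\mu>0$ and $H\Lambda_1\le\lambda$, where $H=\delta\lambda K-1+\delta D\Lambda_1$. Then a period without reports never takes the odds from above $z_*$ to $z_*$ or below. Consequently,*
$$P_0(N=\infty)\ge(z_*/z_0)^{\Lambda_0/\mu}>0 .$$

**Proof.** (i) Either $\sigma>0$ or $\nu([0,1))>0$. Since $a_1>0$, equation (1) gives $P_0(z_0Z_{a_1}<z_*)>0$.

(ii) Let $h(z)=f'(0)z-1+\delta b(z)$. Then
$$h(z)\le f'(0)z-1+\delta\int W(z\xi)\,\nu(d\xi)\le H(z-z_*)^+ .$$
The second inequality holds because the middle expression is nondecreasing, $H$-Lipschitz, and nonpositive at $z_*$ by (7).

Let $a>0$ be optimal at $z>z_*$. The left derivative of $\psi(z,\cdot)$ at $a$ is nonnegative. By (3), this means
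$$0\le zf'(a)-1+\delta Eb(zZ_a)=Eh(zZ_a)+z\left[(\eta-1)(e^{-\lambda a}-e^{-\hat\lambda a})-(1-e^{-\lambda a})\right].$$
Suppose that $ze^{-\mu a}\le z_*$. Then
$$Eh(zZ_a)\le Hz\,E[Z_a;\text{ some report}]=Hz\left(e^{-\hat\lambda a}-e^{-(\lambda+\Lambda_1)a}\right).$$
Since $H\ge\eta-1$, the two displays imply
$$e^{\lambda a}-1\le H(1-e^{-\Lambda_1a})\le\lambda a,$$
which is false.

Now let $A=\mu^{-1}\ln(z_0/z_*)$. If the first $A$ units of the clock contain no report, induction shows that cumulative exploration stays below $A$ and the odds stay above $z_*$. On a bad arm this event has probability $e^{-\Lambda_0A}$. ■

With a Brownian signal, the agent could still make the risk of crossing the cutoff negligible by taking very small steps. It is never optimal to do so.

**Proposition 5** *Let $\sigma>0$, and let $\nu_0$ and $\nu_1$ be arbitrary finite measures. Write $y=\ln(z/z_*)$, and let $a(z)$ be any selection of optimal allocations.*

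*(i) Allocations vanish quadratically at the cutoff:*
$$1-\delta\le\liminf_{y\downarrow0}\frac{\sigma^2a(z)}{y^2}\le\limsup_{y\downarrow0}\frac{\sigma^2a(z)}{y^2}<\infty .$$

*(ii) The probability of quitting does not vanish:*
$$\liminf_{y\downarrow0}P_0\left(zZ_{a(z)}<z_*\right)\ge\Phi\left(-\frac1{\sqrt{1-\delta}}\right).$$

*(iii) There is $\rho<1$ such that $\Pr(N>t)\le\rho^t$ for every $t$, every prior and every optimal plan.*

**Proof.** See Appendix. ■

Propositions 2, 4 and 5 give a complete classification at low report rates. Fix $(\delta,\lambda,\gamma)$, let $\Lambda_0$ and $\Lambda_1$ be sufficiently small, and take $\pi_0\in(\pi_*,1)$.

| Interim news | Probability of exploring a bad arm forever |
|---|---|
| $\sigma=0$ and $\nu_1\ge\nu_0$ | $1$ |
| $\sigma=0$ and $\nu_1\not\ge\nu_0$ | strictly between $0$ and $1$ |
| $\sigma>0$ | $0$ |

## 4 Concluding Remarks

The unique, never-ending plan of Hu and Zou does not require a deterministic path of beliefs. It persists under every good-news technology with $\Delta\le\bar\Delta$, and this bound is the best possible. It does require that silence be the worst thing the agent can observe. Unfavorable reports make abandonment possible, and a Brownian signal makes it certain on a bad arm.

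Two questions remain open. The constant $\bar\Delta$ is sharp across technologies, but I do not determine which particular good-news technologies preserve no stopping above it. I also do not establish uniqueness of the optimal plan under unfavorable or Brownian news.

## 5 Appendix

**Proof of Proposition 2.** The proof constructs a solution of (4) with the required properties and then invokes uniqueness in Lemma 1. The hypothesis $\Delta\le\bar\Delta$ is equivalent to
$$\eta\Delta\le\mu. \tag{11}$$

Use the variable $s=\ln z$. Let $m$ be the image of $\nu$ under the logarithm. It is supported on $[0,\infty)$, and $\int x\,m(dx)\le\int(e^x-1)\,m(dx)\le\Delta$. Let $X_a$ be the compound Poisson process with jump measure $m$, and define
$$\mathcal P_a\varphi(s)=E\varphi(s-\mu a+X_a),\qquad \mathcal S\varphi(s)=\int\!\int_0^x\varphi(s+t)\,dt\,m(dx).$$
These operators commute, preserve nonnegativity, and map nonincreasing functions to nonincreasing functions. If $\varphi$ has a bounded continuous derivative, then
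$$\mathcal S\varphi'(s)=\int[\varphi(s+x)-\varphi(s)]\,m(dx),\qquad \partial_a\mathcal P_a\varphi=\mathcal P_a(\mathcal S-\mu)\varphi' .$$
For a continuation value $Dz+u(\ln z)$, equation (3) shows that the objective in (4) equals $Dz+\Psi(\ln z,a)$, where
$$\Psi(s,a)=e^sr(a)-a+\delta\mathcal P_au(s).$$
Write $\mathcal Tu(s)=\max_{a\in[0,1]}\Psi(s,a)$.

*Step 1: A class of continuation values.* Let $\mathcal U$ consist of the functions $u\in C^1(\mathbb R)$ with bounded derivative such that $q=u'-u$ is nondecreasing and concave, and its right derivative $n$ satisfies
$$(\mu-\mathcal S)n\le1. \tag{12}$$
For the true value function, $q=zW'-W$ is the expected discounted time spent on a bad arm.

Since $n$ is nonnegative and nonincreasing, $\mathcal Sn\le\Delta n$. Thus (12) gives $0\le n\le1/\lambda$. Solving $u''-u'=n$ with $u'$ bounded yields
$$u'(s)=-\int_0^\infty e^{-t}n(s+t)\,dt .$$
In particular, $|u'|\le1/\lambda$ and $|u''|\le1/\lambda$.

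Set $g=(\mathcal S-\mu)u'$. By Fubini's theorem,
$$g(s)=\int_0^\infty e^{-t}\,[(\mu-\mathcal S)n](s+t)\,dt=\int_0^\infty e^{-t}\Big[\mu-\int(e^{\min\{x,t\}}-1)\,m(dx)\Big]n(s+t)\,dt .$$
The last bracket is at least $\mu-\Delta=\lambda$. Therefore
$$0\le g\le1,\qquad g\text{ is nonincreasing}. \tag{13}$$
Also $g'-g=(\mathcal S-\mu)n$ almost everywhere, so (12) is equivalent to
$$e^{-s}(1-g(s))\text{ is nonincreasing}. \tag{14}$$

*Step 2: The maximizer for $u\in\mathcal U$.* We have $\Psi_a=e^sr'(a)-1+\delta\mathcal P_ag(s)$. By (14),
$$e^{-s}\Psi_a(s,a)=r'(a)-(1-\delta)e^{-s}-\delta e^{-s}\mathcal P_a(1-g)(s)$$
is strictly increasing in $s$. By (11) and (13), for fixed $w$,
$$\Psi_a(w+\mu a,a)=e^w(\eta e^{\Delta a}-e^{\mu a})-1+\delta Eg(w+X_a)$$
is strictly decreasing in $a$. Together these facts imply that, for distinct points $(s,a)$ and $(s',a')$,
$$\Psi_a(s,a)\ge0,\quad a'\le a,\quad s'-\mu a'\ge s-\mu a\quad\Longrightarrow\quad\Psi_a(s',a')>0. \tag{15}$$

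Taking $s'=s$ shows that $\Psi(s,\cdot)$ has a unique maximizer, which in this proof is written $\alpha(s)$. The derivative $\Psi_a$ is positive to its left and negative to its right. Uniqueness makes $\alpha$ continuous. Moreover, $\alpha(s)>0$ exactly when $s>s_u$, where $s_u$ is the unique root of
$$(\eta-1)e^s-1+\delta g(s)=0. \tag{16}$$
By (13), $1-\delta\le(\eta-1)e^{s_u}\le1$.

Put $w(s)=s-\mu\alpha(s)$, and let $s_1<s_2$. If $\alpha(s_1)>\alpha(s_2)$, then $\Psi_a(s_1,\alpha(s_1))\ge0$. So (15) gives $\Psi_a(s_2,\alpha(s_2))>0$ with $\alpha(s_2)<1$, which is impossible. If $w(s_1)\ge w(s_2)$, then $\alpha(s_2)>\alpha(s_1)$, and the same argument applies with the two points exchanged.

Hence $\alpha$ is nondecreasing and $w$ is strictly increasing. Because $X$ has nondecreasing paths,
$$\varphi\text{ nonincreasing}\quad\Longrightarrow\quad s\mapsto\mathcal P_{\alpha(s)}\varphi(s)=E\varphi\left(w(s)+X_{\alpha(s)}\right)\text{ is nonincreasing}. \tag{17}$$

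*Step 3: Preservation of the class.* Suppose that $u\in\mathcal U$ is smooth, with bounded derivatives of every positive order. I show that $\hat u=\mathcal Tu$ coincides on $[s_u,\infty)$ with a member of $\mathcal U$.

Let $Q=\Psi_s-\Psi=a+\delta\mathcal P_aq$. Then
$$Q_s=\delta\mathcal P_an\ge0,\qquad Q_a=1+\delta\mathcal P_a(\mathcal S-\mu)n\ge1-\delta. \tag{18}$$
By the envelope theorem, $\hat u$ is $C^1$ and $\hat q:=\hat u'-\hat u=Q(s,\alpha(s))$. For $a>0$, differentiation together with (11) and (13) gives
$$\mu\Psi_{sa}+\Psi_{aa}=e^s(\eta\Delta e^{-\lambda a}-\mu)+\delta\mathcal P_a\mathcal Sg'<0. \tag{19}$$

The allocation is interior on an interval $(s_u,\bar s)$, with $\bar s\le\infty$, and equals one beyond it. On this interval $\Psi_a=0$ at the optimum, so $\Psi_{sa}=Q_a>0$. By (19) and the implicit function theorem,
$$\alpha'=-Q_a/\Psi_{aa}\in(0,1/\mu).$$
It follows that
$$\hat n:=\hat q'=Q_s+\alpha'Q_a=\max_{0\le p\le1/\mu}\left\{Q_s+2pQ_a+p^2\Psi_{aa}\right\}.$$
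Substitute (18), (19) and $g'=g+(\mathcal S-\mu)n$. This gives the key identity
$$\hat n(s)=\max_{0\le p\le1/\mu}\Big\{2p-\mu p^2-p^2e^s\big(\mu-\eta\Delta e^{-\lambda\alpha(s)}\big)+\delta\,\mathcal P_{\alpha(s)}\big[(1-\mu p+p\mathcal S)^2n+p^2\mathcal Sg\big](s)\Big\}. \tag{20}$$

Fix $p$. Since $1-\mu p\ge0$, the function in square brackets is nonincreasing. By (17), the last term of (20) is nonincreasing in $s$. The term before it is nonincreasing by (11) and the monotonicity of $\alpha$. Thus $\hat n$ is nonincreasing on $(s_u,\bar s)$.

Beyond $\bar s$ we have $\hat n=Q_s$, while $\hat n\ge Q_s$ before $\bar s$. By (17), $Q_s(s,\alpha(s))$ is nonincreasing throughout. So $\hat q$ is nondecreasing and concave on $[s_u,\infty)$.

Next I verify (12). Since $Q_a>0$ and $\alpha$ is nondecreasing, $\hat q(s+x)\ge Q(s+x,\alpha(s))$ for $x\ge0$. For $s>s_u$ with $s\ne\bar s$, this yields
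$$\begin{aligned}(\mathcal S-\mu)\hat n(s)&\ge\int[Q(s+x,\alpha(s))-Q(s,\alpha(s))]\,m(dx)-\mu Q_s-\mu\alpha'Q_a\\&=(1-\mu\alpha')Q_a-1\ \ge-1 .\end{aligned}$$
As in Step 1, it follows that $\hat n\le1/\lambda$.

The derivative $\hat u'=e^sr(\alpha)+\delta\mathcal P_\alpha u'$ is bounded. Indeed, (13) gives $0\le\mathcal P_au-u\le1$. Comparing $\alpha(s)$ with $\bar a$ then gives $-2\le e^sr(\alpha(s))\le0$.

Finally, extend $\hat q$ from $[s_u,\infty)$ affinely to the left, with slope $\hat n(s_u+)$. Extend $\hat u$ by solving $\hat u'-\hat u=\hat q$. To the left of $s_u$ its derivative is a constant plus a multiple of $e^s$, so it remains bounded. Inequality (12) also persists, because $\hat n$ is constant there and $\mathcal S\hat n$ is continuous and nonincreasing. The extension belongs to $\mathcal U$.

*Step 4: A fixed point.* I use the theorem of Fan (1952) and Glicksberg (1952). It states that a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space into itself has a fixed point if it has a closed graph and nonempty convex values.

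Give $\mathcal U_0=\{u\in\mathcal U:u(0)=0\}$ the topology of locally uniform convergence of $u$ and $u'$. This set is convex and contains zero. It is closed, as is seen by using (14) in place of (12). It is compact by the bounds in Step 1 and the Arzelà–Ascoli theorem. Define
$$\Gamma(u)=\{\tilde u\in\mathcal U_0:\ \tilde u-\mathcal Tu\text{ is constant on }[s_u,\infty)\}.$$
Its values are convex.

Let $u_k\to u$ in $\mathcal U_0$. Since $|u_k(s)|\le|s|/\lambda$ and $EX_1<\infty$, dominated convergence gives $\mathcal Tu_k\to\mathcal Tu$ pointwise. Likewise $g_k\to g$ locally uniformly. The roots of (16) are bounded and unique, so $s_{u_k}\to s_u$. Hence $\Gamma$ has a closed graph.

Convolution with a smooth, compactly supported probability density preserves $\mathcal U$. The functions covered by Step 3 are therefore dense in $\mathcal U_0$, and $\Gamma$ is nonempty at each of them. Compactness and the closed graph make $\Gamma$ nonempty everywhere.

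So $\Gamma$ has a fixed point. Adding a constant $k$ to $u$ adds $\delta k$ to $\mathcal Tu$ and leaves $s_u$ unchanged. A suitable constant yields $u\in\mathcal U$ with
$$u=\mathcal Tu\quad\text{on }[s_u,\infty). \tag{21}$$

*Step 5: Verification.* Let $\widetilde W(z)=Dz+u(\ln z)$ and $z_u=e^{s_u}$. The function $\widetilde W$ is convex, since $z^2\widetilde W''=n\ge0$. Because $\alpha(s_u)=0$, equation (21) and its right derivative at $s_u$ give $u(s_u)=u'(s_u)=-Dz_u$. Hence $\widetilde W(z_u)=\widetilde W'(z_u)=0$, and so $\widetilde W\ge0$.

Define $W^\circ=\widetilde W$ on $[z_u,\infty)$ and $W^\circ=0$ on $[0,z_u]$. This function is convex and $C^1$, has linear growth, and lies below $\widetilde W$. Let $\psi^\circ$ be the objective in (4) with continuation value $W^\circ$. Then
$$\psi^\circ(z,a)\le Dz+\Psi(\ln z,a),$$
with equality if $ze^{-\mu a}\ge z_u$.

For $s\ge s_u$, Step 2 gives $w(s)\ge w(s_u)=s_u$, so equality holds at $a=\alpha(s)$. By (21), the maximum of $\psi^\circ(z,\cdot)$ is $W^\circ(z)$, and $\alpha(s)$ is its only maximizer.

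For $z<z_u$ and $a>0$, convexity together with $\psi^\circ(0,a)=-a$ and $\psi^\circ(z_u,a)\le0$ gives $\psi^\circ(z,a)<0=\psi^\circ(z,0)$. Thus $W^\circ$ solves (4). Lemma 1 gives $W=W^\circ$ and $z_*=z_u$. Parts (i) and (ii) now follow from Step 2.

*Step 6: Dynamics.* If $z>z_*$, part (i) shows that the odds after a silent period exceed $z_*$. Reports can only raise them, and after a revealing report the allocation is $\bar a$. Hence the allocation is always positive before a breakthrough.

On the event of no breakthrough, $\sum_ta_t<\infty$ almost surely. On a good arm this holds because the breakthrough time is finite on the exploration clock. On a bad arm it holds because $Z_a\to0$ while the odds stay above $z_*$. So $a_t\to0$, and part (i) forces $\pi_t\to\pi_*$.

The belief is a bounded martingale. Writing $P_B$ for the breakthrough probability, we obtain $\pi_0=P_B+(1-P_B)\pi_*$, which is (9). ■

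**Proof of Proposition 5.** Below, $c$ and $C$ are positive constants that depend only on the primitives and may change between lines. For $z,a>0$, Gaussian smoothing makes $\psi$ twice continuously differentiable in $z$ and continuously differentiable in $a$. The backward equation for (1) reads
$$\psi_a=I-\kappa,\qquad I(z,a)=\tfrac12\sigma^2z^2\psi_{zz},\qquad \kappa(z,a)=1-zf'(a)-\delta Eb(zZ_a). \tag{22}$$

*Step 1: Smooth pasting.* The inequality $\psi(z_*,a)\le0$ gives $EW(z_*Z_a)\le Ca$. For small $y>0$ and $a=y^2$, we have $P_0(Z_a\ge e^y)\ge c$. Hence $W(z_*e^y)\le Cy^2$ for small $y$. By convexity and $W'\le D$,
$$W'(z_*e^y)\le Cy\qquad\text{for all }y\ge0. \tag{23}$$
If $a>0$ is optimal at $z\ge z_*$, the convex function $\psi(\cdot,a)$ touches $W$ from below at $z$ and equals $-a$ at zero. Therefore
$$a/z\le\psi_z(z,a)\le W'(z)\le Cy. \tag{24}$$
So only zero is optimal at $z_*$, and $a(z)\to0$ as $y\downarrow0$.

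By (23), $b$ is continuous at $z_*$. It also has linear growth. Thus $\kappa(z,a)\to\kappa_*$ as $(z,a)\to(z_*,0)$.

*Step 2: $\kappa_*>0$.* Otherwise $\kappa_*=0$, by (7). Keep the events of no report and of exactly one report, and treat the latter as in the proof of Proposition 1. Since $W$ is nondecreasing and Lipschitz, for $z\in[z_*,2z_*]$ we obtain
$$\psi(z,a)\ge f'(0)(z-z_*)a-Ca^2+\delta e^{-\Lambda_0a}EW(ze^{-\mu a}M_a).$$
Dropping the last term and optimizing over $a$ gives $W(z)\ge c(z-z_*)^2$ just above $z_*$. At $z=z_*$, the last term is then at least $ca$ for small $a$. So $\psi(z_*,a)>0$ for small $a$, a contradiction.

*Step 3: A lower bound on $W$.* Just above the cutoff, $a(z)$ is interior. The first-order condition and (22) give
$$I(z,a(z))=\kappa(z,a(z))\longrightarrow\kappa_*. \tag{25}$$
Fix $k<2\kappa_*/(\sigma z_*)^2$. At each point of a right neighborhood of $z_*$, the function $W(z)-k(z-z_*)^2/2$ is touched from below by a function with a positive second derivative there. It is therefore convex on that neighborhood. Otherwise its difference from some chord would have an interior maximum, where such touching is impossible.

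Since $W(z_*)=W'(z_*)=0$, we get $W(z)\ge k(z-z_*)^2/2$ on that neighborhood. As $k$ was arbitrary,
$$W(z)\ge(\kappa_*-o(1))\,y^2/\sigma^2. \tag{26}$$

*Step 4: A lower bound on the allocation.* Let $p_t$ be the density of $\ln Z_t$ on $\{Z_t>0\}$. Let $m$ be the image under the logarithm of $\nu$ restricted to $(0,\infty)$, and put $\beta=\mu+\sigma^2/2$. Then
$$p_t(x)=\frac{e^{-\Lambda_0t}}{\sqrt{2\pi\sigma^2t}}\sum_{j\ge0}\frac{t^j}{j!}\int\exp\left(-\frac{(x-x'+\beta t)^2}{2\sigma^2t}\right)m^{*j}(dx').$$
Expanding the square shows that $\sqrt t\,e^{(\Lambda_0+\beta^2/(2\sigma^2))t}p_t(x)$ is nondecreasing in $t$. Also
$$I(z,t)=\tfrac12\delta\sigma^2\int x\,p_t(\ln(x/z))\,W''(dx),$$
where $W''$ is a nonnegative measure. Hence $I(z,t)\le e^{Ca}\sqrt{a/t}\,I(z,a)$ for $0<t\le a$.

Take $a=a(z)$. Then (22) and (25) give
$$(1-\delta)W(z)=\psi(z,a)-\psi(z,0)=\int_0^a[I(z,t)-\kappa(z,t)]\,dt\le(\kappa_*+o(1))\,a .$$
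Together with (26), this proves the lower bound in (i). Part (ii) follows, because $a\to0$ and
$$P_0(zZ_a<z_*)\ge e^{-\Lambda_0a}\,\Phi\left(\frac{\beta a-y}{\sigma\sqrt a}\right).$$

*Step 5: An upper bound on the allocation.* Keep $a=a(z)$, with $y$ small, and put $Y=Z_aW'(zZ_a)\ge0$. Then $\psi_z=f(a)+\delta EY$ and $f(a)\ge0$. So (24) gives $EY\le Cy$. Gaussian integration by parts gives
$$z\psi_{zz}=\frac{\delta}{\sigma a}E[Y(B_a-\sigma a)] .$$
Use (23) on the event of no report and $W'\le D$ on its complement. This gives
$$E[Y(B_a-\sigma a)^2]\le Ca(y+\sqrt a).$$
By (25) and the Cauchy–Schwarz inequality, $ca^2\le Cya(y+\sqrt a)$. Hence $a\le Cy^2$, which completes (i).

*Step 6: Duration.* By (ii), there is $z_1>z_*$ such that from any $z\in(z_*,z_1]$ the next odds fall below $z_*$ with $P_0$-probability at least $c$.

On $[z_1,\infty)$, optimal allocations are bounded below by some $a_0>0$. On compact sets this follows from Proposition 1 and the maximum theorem. For large $z$, it follows from $r(0)<0$, since (3) and (5) give $r(a(z))\ge-1/((1-\delta)z)$. Take $a_0\le\bar a$, so that the bound also covers belief one.

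In any period of exploration, the conditional probability that exploration ends, by quitting or by a breakthrough, is therefore at least
$$1-\rho:=\min\left\{\frac{c}{1+z_1},\ \frac{z_1(1-e^{-\lambda a_0})}{1+z_1}\right\}>0 .$$
Once the odds are at most $z_*$, exploration never resumes. This proves (iii). ■
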